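# How Long Does a Random Chain Stay Monotonic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Basri and Jacobs showed that one hidden layer can flatten a *monotonic chain* of linear segments with about one unit per segment. We ask how common such chains are. We consider the chain of $m$-dimensional simplices spanned by consecutive points of a random walk in $\mathbb R^d$, whose steps are i.i.d., symmetric, and give no mass to any hyperplane. Put $D=d-m+1$. We first show that, for every such distribution, the chain typically stops being monotonic after between a constant times $D^{1/(2e)}e^{D/e}$ and $d^{O(1)}e^{D/e}$ segments. We then show that a polynomial uncertainty is unavoidable. For curves, one step distribution has its threshold at $d^{1/(2e)}e^{d/e}$ and another at $d^{3/(2e)}e^{d/e}$, up to constant factors.

## 1 Introduction

High-dimensional data often lie near a low-dimensional manifold, and one would like to know how cheaply a neural network can recover their intrinsic coordinates. Basri and Jacobs (2016) gave an economical answer for one class of manifolds. Suppose the data lie on a chain of linear segments, and that at every joint some hyperplane separates the earlier segments from the later ones. Then each new segment costs one rectified linear unit.

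This condition is global, and in low dimensions it is restrictive. Basri and Jacobs cut the Swiss Roll into three pieces to meet it. The reach of their construction therefore depends on whether a chain that was not designed to be monotonic is likely to be so.

We answer this for chains generated by a symmetric random walk in general position. Such a chain has no preferred direction of travel. Even so, a random strip of $10^{14}$ triangles in $\mathbb R^{100}$ is monotonic with probability above $0.999$.

We first bound the probability of failure using a known formula for a single joint. Our main result is that this bound locates the threshold up to a polynomial factor in $d$, with no moment or isotropy assumptions. We then solve two step distributions for curves up to constant factors. One attains the first bound and the other exceeds it by $d^{1/e}$. So the exponential rate is universal, but the polynomial factor is not. Finally, we give two consequences for networks.

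## 2 Prior Work

Separation at one joint is a question about whether a convex hull contains the origin. Wendel (1962) answered it for independent symmetric points. Eldan (2014) and Tikhomirov and Youssef (2017) studied it for high-dimensional walks. Kabluchko, Vysotsky and Zaporozhets (2017) found a distribution-free formula for several walks together.

The closest work is by Kabluchko and Marynych (2022). They use such formulas to show that the hull of a high-dimensional walk is neighborly, by showing that the expected number of missing faces is small. Theorem 1(a) is a calculation of the same kind. A large expectation does not imply that a failure occurs, since failures at different joints are strongly dependent. Theorems 1(b) and 2 concern this dependence.

Several of our tools are classical. Passing from partial sums to cycles of a permutation goes back to Sparre Andersen (1953) and Spitzer (1956). The sampling argument in Section 4.3 is that of Clarkson and Shor (1989). Second moments with a barrier come from branching random walks (Bramson, 1978; Addario-Berry and Reed, 2009), and the spine method is from Lyons, Pemantle and Peres (1995). Kabluchko and Tarasov (2026) evaluate absorption probabilities on a special configuration by counting records, a device related to Section 5.1.

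## 3 Random Monotonic Chains

Fix $1\le m<d$, and put $D=d-m+1$. Call a distribution on $\mathbb R^d$ *admissible* if it is symmetric about the origin and gives no mass to any affine hyperplane. Draw independent steps $\xi_1,\xi_2,\dots$ from it, and let $p_i=\xi_1+\dots+\xi_i$. The segments of our chain are
$$S_k=\operatorname{conv}(p_{k-1},\dots,p_{k+m-1}),\qquad 1\le k\le K.$$
*Hinge* $k$ is the common face $\operatorname{conv}(p_k,\dots,p_{k+m-1})$ of $S_k$ and $S_{k+1}$.

**Definition:** A hinge is *blocked* if no hyperplane containing it has all earlier vertices strictly on one side and all later vertices strictly on the other. The chain is *monotonic* if no hinge is blocked.

A subchain of a monotonic chain is monotonic. Let $K^*$ be the largest $K$ for which the chain is monotonic, and put
$$K_0=D^{1/(2e)}e^{D/e}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every admissible distribution and every $K$,*

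*(a) $P(K^*<K)\le(6K/K_0)^e$;*

*(b) $P(K^*\ge K)\le2\exp\big(-K/(d^CK_0)\big)$.*

**Theorem 2.** *Let $m=1$. For each $\gamma\in\{\frac1{2e},\frac3{2e}\}$ there are admissible distributions, one for each $d$, for which*
$$\log K^*=d/e+\gamma\log d+O_P(1).$$

Here $O_P(1)$ means bounded in probability as $d\to\infty$. Below, $C$ and $c$ denote positive constants, and $H_n$ is the $n$th harmonic number.

We will use general position throughout. Suppose some signed sums of steps can be listed so that each involves a step absent from the earlier ones. Conditioning on the other steps shows that each sum almost surely avoids the span of the earlier ones, unless that span is the whole space.

Hinge $k$ has $m-1$ *hinge steps* $\xi_{k+1},\dots,\xi_{k+m-1}$. It also has two *arms*, $\xi_k,\xi_{k-1},\dots$ and $\xi_{k+m},\xi_{k+m+1},\dots$, whose positions we count outward. Modulo the span of the hinge steps, the arms are independent admissible walks in $\mathbb R^D$. A separating hyperplane is a functional that is positive on all their partial sums. So the hinge is blocked exactly when the convex hull of these sums contains the origin. The origin is then almost surely interior, so allowing weak separation would change nothing.

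We now prove Theorem 1(a). By Theorem 2.1 of Kabluchko, Vysotsky and Zaporozhets, for arms of lengths $n_1,n_2$,
$$P(\text{blocked})=2P(Y\in\{D+1,D+3,\dots\}).\tag{1}$$
Here $Y$ is a sum of independent Bernoulli variables with means $1/(2i)$, one for each $i\le n_1$ and one for each $i\le n_2$.

Lengthen both arms to $K$. Then $P(Y=0)=\big(\binom{2K}K4^{-K}\big)^2\le1/K$, and the odds of the Bernoulli variables sum to $2\sum_{i\le K}\frac1{2i-1}\le x:=\log K+2$. Stirling's bound and $y\le e^{y-1}$ give
$$P(Y=j)\le\frac{x^j}{K\,j!}\le\frac{e^{ex-j}}{K\sqrt{2\pi j}}.$$
Summing over $j>D$ and over the hinges,
$$P(K^*<K)\le\frac{2e^{2e}}{(e-1)\sqrt{2\pi}}\cdot\frac{K^e e^{-D}}{\sqrt D}\le(6K/K_0)^e.$$

## 4 Long Chains Are Not Monotonic

In this section we prove Theorem 1(b). We write $a\lesssim b$ for $a\le d^Cb$ with $C$ absolute. Assume for now that $D$ exceeds a large constant, and let $n=\lceil e^{D/e}\rceil$. We will show that a chain of $3n$ segments has a blocked hinge with probability $\gtrsim1$. We use only the $\lfloor n/4\rfloor$ consecutive hinges starting at $n$, and truncate their arms to $n$ steps.

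### 4.1 Witnesses

We need a certificate of blocking that is almost unique. Append two independent standard Gaussian coordinates to each step. The arms of a hinge then lie in $\mathbb R^D\times\mathbb R^2$. We call the first component of a vector its *head*.

**Definition:** A *witness* for a finite family $\mathcal F\subset\mathbb R^D\times\mathbb R^2$ is a pair $(B,\lambda)$. The set $B$ consists of $D+1$ members of $\mathcal F$ whose heads have a vanishing combination with positive coefficients. The nonzero functional $\lambda$, taken up to positive scale, is zero on $B$ and positive on the rest of $\mathcal F$.

**Lemma 1.** *A family in general position has at most two witnesses.*

*Proof.* The positive combination of $B$ is a nonzero point $p$ in the plane $\Pi=0\times\mathbb R^2$. Since the heads of $B$ span $\mathbb R^D$, $\lambda$ is nonzero on $\Pi$. Thus $p$ lies on a boundary ray of the planar convex cone $\operatorname{cone}(\mathcal F)\cap\Pi$, and there are at most two such rays. If $(B',\lambda')$ gives the same ray, then $\lambda'(p)=0$ forces $B=B'$. Finally, $B$ determines $\lambda$ unless $\mathcal F=B$, in which case there are two witnesses in all. ∎

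If the partial sums of the two arms have a witness, the hinge is blocked. We call the positions of the members of $B$ *breakpoints*. They cut each arm into *blocks*, followed by a tail.

**Lemma 2.** *Fix vectors $z_1,\dots,z_t$ and a further family $\mathcal F_0$, in general position. There is a bijection between*

- *orderings of the $z_i$, with a witness for $\mathcal F_0$ together with the partial sums, and*
- *permutations of the $z_i$, with a witness for $\mathcal F_0$ together with the sums over cycles.*

*Blocks correspond to the cycles in the witness, and appear in decreasing order of their coefficients.*

*Proof.* A positive combination of the partial sums at breakpoints is a combination of block sums with positive, decreasing coefficients. By general position the coefficients of the cycles are distinct, so they determine the order of the blocks.

The functional $\lambda$ sums to zero around each of these cycles. So exactly one rotation of the cycle has all proper partial sums positive.

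For the tail we use a case of Spitzer's combinatorial lemma. If no nonempty subset of some real numbers sums to zero, then the orderings with all partial sums positive are as numerous as the permutations with all cycle sums positive. ∎

We apply Lemma 2 to the two arms in turn. It lets us count witnesses using the cycles of two uniform permutations.

### 4.2 Good witnesses

Call a witness for a hinge *good* if

- (G1) each arm has a breakpoint beyond position $n/4$;
- (G2) for every $1\le w\le n$, the two arms together have at least $e\log w-C_1\log d$ breakpoints at positions up to $w$.

**Lemma 3.** *For a suitable absolute $C_1$, the expected number of good witnesses at a hinge is $\gtrsim1/n$.*

*Proof.* Pass to cycles. The expected number of tuples of distinct cycles with prescribed arms and lengths $\ell_a$ is $\prod1/\ell_a$, provided they fit. The remaining elements are uniformly permuted.

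Condition on the cycle sums up to sign. Any $D+1$ of them have positively dependent heads with probability $2^{-D}$. Each other cycle independently falls on a prescribed side of their span with probability $1/2$. For a uniform permutation of $r\le n$ elements,
$$E\,2^{-\#\text{cycles}}=\binom{2r}r4^{-r}\ge\frac1{2\sqrt n}.$$

Choose one cycle in each arm with length in $(n/4,n/2]$, which ensures (G1). Choose $D-1$ more with lengths at most $n'=\lfloor n/(4D)\rfloor$. Put $H=H_{n'}$, so that $D/e-C\log D\le H\le D/e$. The expected number of witnesses of this form is at least
$$\frac{c\,2^{-D}}n\cdot\frac{(2H)^{D-1}}{(D-1)!}\gtrsim\frac1n.\tag{2}$$
In this sum the $D-1$ lengths are weighted as independent variables with $P(\ell)=1/(\ell H)$. We impose two more conditions, neither of which depends on the signs.

First, generate the lengths as quantiles of $D-1$ uniform variables. By rotating their $D$ spacings, we see that with probability $1/D$ the $i$th smallest is at most $i/D$ for all $i$. Then, for every $1\le w\le n'$, at least $DH_{\lfloor w\rfloor}/H-1\ge e\log w-1$ of the lengths are at most $w$.

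Second, let $\sum c_av_a=0$ be the dependence among the heads of the chosen cycles, and put $R=16(D+1)^4$. We require $|c_a|>|c_b|$ whenever $\ell_b\ge R\ell_a$. If $\phi$ annihilates the other $D-1$ heads, failure means $|\phi(v_b)|\le|\phi(v_a)|$.

Given $\phi$, the variable $\phi(v_b)$ is a sum of $R$ independent copies of $\phi(v_a)$ and an independent remainder. The number $t$ of copies that exceed $|\phi(v_a)|$ in magnitude is uniform on $\{0,\dots,R\}$. Condition on all the magnitudes. The Littlewood–Offord inequality of Erdős (1945) bounds the failure probability by $\binom t{\lfloor t/2\rfloor}2^{-t}\le(t+1)^{-1/2}$, whose mean is at most $2/\sqrt R$. So the requirement holds for all pairs with probability at least $1/2$.

The two conditions cost at most a factor $2D$ in (2). Under the second, a block of length at most $w$ is preceded only by blocks shorter than $Rw$, so it ends by position $(D+1)Rw$. With the first, this gives (G2). ∎

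### 4.3 Resampling near a hinge

We next show that a good witness stays unlikely when we condition on the distant steps.

**Lemma 4.** *Let $1\le W\le n$. Suppose the event $A$ depends on the first $W$ steps of each arm of hinge $l$ only through the two sums of these steps. Then*
$$P(A,\ l\text{ has a good witness})\lesssim P(A)/W+e^{-d^3}.$$

Conditioning on the sums destroys the sign symmetry used in Lemma 3. We will recover an approximate symmetry from unused steps.

*Proof.* We may assume $W>d^{14}$. Let $s=\lfloor W/(2D+6)\rfloor$. One of the $D+2$ intervals $(2is,2(i+1)s]$, $1\le i\le D+2$, contains no breakpoint of either arm. By a union bound we may fix this interval, $(a,b]$.

Let $\mathcal G$ record the two sums over the first $b$ positions, and all steps outside these positions. It determines $A$ and the family $\mathcal F_0$ of partial sums at positions beyond $b$. Given $\mathcal G$, the first $b$ steps of each arm are exchangeable.

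*Passing to cycles.* Take any $t_1,t_2\in(a,a+s]$. Our witness is also a witness for $\mathcal F_0$ together with the first $t_1$ and $t_2$ partial sums of the two arms. By Lemma 2, it suffices to bound the expected number, on $A$, of witnesses that use at least
$$j_0=e\log a-C_1\log d$$
cycles. By exchangeability, we may place the cycles on any disjoint intervals among the first $b$ positions.

A uniform permutation has $a_\ell$ cycles of each length $\ell$ with probability $\prod\ell^{-a_\ell}/a_\ell!$. This is $e^{H_b}$ times the probability of the same counts for independent Poisson variables with means $1/\ell$, $\ell\le b$. We average over $t_1,t_2$. At a cost of $(e^{H_b}/s)^2\lesssim1$, we may then use Poisson counts, on the event that each arm's total length is at most $b-s$.

*A pool of short cycles.* Let $q=d^{12}$ and $s_0=\lfloor s/q\rfloor\ge1$. Call a cycle *short* if its length is at most $s_0$. The numbers $N$ of short cycles and $N'$ of long cycles are independent Poisson variables, with means $2H_{s_0}$ and $2(H_b-H_{s_0})=O(\log d)$. We keep the restriction on total length only for the long cycles. Let $\mathcal F_1$ be $\mathcal F_0$ together with their sums.

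After the long cycles there is room for $q$ disjoint short intervals. Choose their arms uniformly, and their lengths with probability proportional to $1/\ell$, all independently. Their sums $v_1,\dots,v_q$ are i.i.d. and symmetric, given the hinge steps. We use the first $N$ as the short cycles.

Put $\epsilon=d^{-4}$. Outside an event of probability $e^{-d^3}$, we have $N\le d^4$, and every functional is positive on at most $(\frac12+\epsilon)q$ of the $v_i$. The first claim is a Poisson tail bound. For the second, condition on the $v_i$ up to sign. Functionals induce at most $(2q+1)^{D+2}$ sign patterns, and by Hoeffding's inequality each fails with probability at most $e^{-2d^4}$. By Lemma 1, the exceptional event contributes at most $2e^{-d^3}$.

Now condition on $\mathcal G$, $\mathcal F_1$, $N$ and the unordered pool $\{v_i\}$. The short cycles are a uniformly random $N$-subset of the pool.

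*Counting.* Let $f_j$ count the pairs consisting of a $j$-subset $U$ of the pool and a witness for $\mathcal F_1\cup U$ that uses all of $U$. Then $f_0\le2$.

For $1\le j\le D+1$, sample each member of the pool with probability $\rho=2j/q$. A pair gives a witness for $\mathcal F_1$ together with the sample if $U$ is sampled and no vector with $\lambda<0$ is. Lemma 1 gives
$$f_j\,\rho^j(1-\rho)^{(1/2+\epsilon)q}\le2,\qquad\text{so}\qquad f_j\le C\Big(\frac{eq}{2j}\Big)^j\le C\sqrt d\,\frac{(q/2)^j}{j!}.$$
A pair gives a witness for the random $N$-subset with probability at most
$$\binom{\lfloor(\frac12+\epsilon)q\rfloor}{N-j}\Big/\binom qN\le C\,\frac{N!}{(N-j)!}\,q^{-j}\,2^{j-N}.$$
So the expected number of witnesses that use $j$ short cycles is $\lesssim\binom Nj2^{-N}$.

We count only witnesses with $j+N'\ge j_0$, so we may insert the factor $e^{j+N'-j_0}$. Summing over $j$ and averaging, we obtain
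$$\lesssim P(A)\,e^{-j_0}\,E e^{N'}\,E\Big(\frac{1+e}2\Big)^N\lesssim P(A)\,W^{-e}\,W^{e-1}.\qquad∎$$

### 4.4 Pairs of hinges

Fix a hinge $k$ and $D+1$ breakpoint positions satisfying (G1) and (G2). Let $\mathcal E$ be the event that they form a witness. We claim that
$$\sum_lP(\mathcal E,\ l\text{ has a good witness})\lesssim P(\mathcal E)+ne^{-d^3}.\tag{3}$$

Let $J$ be an interval of steps within one block $I$. Define $\mathcal E^J\supset\mathcal E$ by ignoring the partial sums that contain some but not all of $J$. This event depends on $J$ only through its sum. For any collection $\mathcal J$ of intervals of length $h$ in $I$,
$$\sum_{J\in\mathcal J}P(\mathcal E^J)\le(|\mathcal J|+h)\,P(\mathcal E).\tag{4}$$

To see this, condition on the steps outside $I$, and on the steps of $I$ up to rotation. We may assume $\mathcal E^I$ holds, which determines $\lambda$. Arrange $I$ on a circle. The partial sums of $\lambda$ assign distinct heights to the possible starting points, which are equally likely. Let $o$ be the lowest.

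The event $\mathcal E$ says that the start is $o$. The event $\mathcal E^J$ says that the start is the lowest point not interior to the arc occupied by $J$. Among the pairs (start, $J$) for which this holds, at most $|\mathcal J|$ start at $o$. In every other pair the arc has $o$ in its interior. There are fewer than $h$ such arcs, and each determines the start, and hence $J$. This proves (4).

Now let $J(l,W)$ consist of the hinge steps of $l$ and the first $W$ steps of both its arms. Let $W(l)$ be the largest power of two for which this interval lies within one block of $k$.

The blocks and hinge steps of $k$ partition an interval, with at most $D+3$ dividing points including its ends. By (G1), this interval meets every $J(l,1)$. So a window $J(l,W)$ that is not within a block straddles a dividing point. It follows that $W(l)$ is undefined for $\lesssim1$ hinges, and equals a given $W$ for $\lesssim W$ hinges.

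The former hinges contribute $\lesssim P(\mathcal E)$ to (3). To the latter we apply Lemma 4 with $A=\mathcal E^{J(l,W)}$. By (4), the terms $P(A)/W$ sum to $\lesssim P(\mathcal E)$ for each block and each of the $O(d)$ values of $W$. This proves (3).

Let $Z$ count the good witnesses at all our hinges. Lemma 3 gives $EZ\gtrsim1$. Sum (3) over the at most $n(2n)^{D+1}=e^{O(d^2)}$ events $\mathcal E$. With Lemma 1, this gives $EZ^2\lesssim EZ+1$. Therefore
$$P(Z>0)\ge(EZ)^2/EZ^2\gtrsim1.$$

If $D$ is bounded, (1) gives the same conclusion with $n=D+1$. In either case, a chain of $K$ segments contains $\lfloor K/(3n+m)\rfloor$ independent stretches of $3n$ segments. Each fails to be monotonic with probability at least $d^{-C}$. Theorem 1(b) follows.

## 5 Dependence on the Step Distribution

In this section we prove Theorem 2. We use the admissible steps
$$\xi=\sigma\,e^{MU}(1,t,\dots,t^{d-1}),$$
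where $\sigma$ is an independent random sign, $U$ is uniform on $[0,1]$, and $M$ is large. In the first example $t=U$. In the second, $t$ is an independent uniform variable. We call $(t,\sigma)$ the *mark* of the step.

### 5.1 Reduction to a tree

As $M\to\infty$, the direction of a partial sum tends to that of its step with the largest $U$. So only the records of $U$ along the two arms matter. By general position, the origin is either interior to the hull of their directions or outside it, and both cases are stable. A functional that is positive on these directions is a polynomial of degree below $d$ with prescribed signs. In the limit, then, a hinge is blocked exactly when the marks of its records, sorted by $t$, have at least $d$ sign changes.

Insert the $K$ step indices into a binary search tree in decreasing order of $U$. Its leaves correspond to $p_0,\dots,p_K$, and the ancestors of a leaf are the records of its arms. The two end leaves are not hinges, but their ancestors are also ancestors of the neighboring leaves.

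Each insertion splits a uniformly random leaf. So the tree is a Yule tree, in which each leaf splits at rate one, stopped at its $K$th split. That split occurs at time $\log K+O_P(1)$.

Give each split of the Yule tree its mark. Let $\tau$ be the first time that the ancestors of some leaf have at least $d$ sign changes. Choose $M=M(d)$ so that the limiting description errs with probability at most $1/d$ for each $K\le e^d$. It remains to show that $\tau=d/e+\gamma\log d+O_P(1)$.

Let $V$ count sign changes after a sign $+$ is placed first in the order. This adds at most one. We use the standard many-to-one formula: an expected sum over the leaves at time $T$ is $e^T$ times the expectation along a single lineage that splits at rate two. Along this lineage, $V$ is Poisson with mean $T$.

### 5.2 Directions determined by lengths

When $t=U$, the marks are sorted along the lineage. Each split therefore increases $V$ with probability $1/2$, independently. At integer times, $X=V-eT$ is a branching random walk.

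We use the following case of the tightness theorem in Mallein (2016). Suppose a supercritical branching random walk never dies out, and its $N$ first-generation positions satisfy
$$E\sum e^X=1,\qquad E\sum Xe^X=0,\qquad E\Big[(N+\max|X|)^r\sum e^X\Big]<\infty\ \text{ for all }r.$$
Then its maximum in generation $T$ is $-\frac32\log T+O_P(1)$.

Here $E\sum e^{\theta V}=\exp(Te^\theta)$, which gives the first two conditions. The third follows by Cauchy–Schwarz, since $N$ is geometric and $|X|\le N+e$. Thus $\max V=eT-\frac32\log T+O_P(1)$, and
$$\tau=d/e+\tfrac3{2e}\log d+O_P(1).$$

### 5.3 Directions independent of lengths

Now let $t$ be independent of $U$. Theorem 1(a) supplies the lower bound on $K^*$, so we need only an upper bound on $\tau$.

Put $j=d+1$, and choose $T$ with $T^j=j!$. Then $eT-j=\frac12\log d+O(1)$. The number $Z$ of leaves with $V=j$ at time $T$ has mean one. We will show that $P(Z>0)\ge c$. Adding marks never decreases $V$, so this can be applied independently to all subtrees present at a large constant time. That gives $\tau\le T+O_P(1)$, as required.

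Let $P^*$ be the law of the tree with a distinguished lineage that splits at rate two and is conditioned on $V=j$. Ordinary Yule trees branch off it. For a time $u$, put $s=T-u$, and let $\omega_u$ be the marks on this lineage up to time $u$. Let $q_u$ be the probability that $V=j$ after a Poisson$(2s)$ number of fresh marks is added to $\omega_u$. By Jensen's inequality,
$$P(Z>0)=E^*\frac1Z\ge E^*\Big(1+\sum_{\text{splits }u}e^sq_u\Big)^{-1}.$$
We will bound the sum by a constant with probability at least $1/2$.

Consider a gap of length $\ell$ between the $t$-values of $\omega_u$. The number $Y$ of fresh marks in it that differ in sign from their predecessor is Poisson$(s\ell)$, independently for different gaps. The increase in $V$ is $2\lceil Y/2\rceil$ if the ends of the gap agree, $2\lfloor Y/2\rfloor$ if they differ, and $Y$ for the last gap.

*Late splits.* Let $s\le\eta T$, for a small constant $\eta$. Under $P^*$ the lineage has $(1+e+o_P(1))T$ marks. Given their number, the $t$-values and the times are i.i.d. uniform, and the sign changes form an independent uniform $j$-subset.

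Call a mark *isolated* if both its neighbors have the opposite sign. Note that $(e/(1+e))^2>0.53$ and $1/(1+e)<0.27$. With probability at least $0.9$, for large $d$:

- a fraction at least $0.53$ of the marks are isolated;
- the gaps without a sign change have total length at most $0.27$;
- the gaps of $\omega_{T/2}$, and hence of each later $\omega_u$, satisfy $\sum\ell^2\le C/T$.

Remove the marks in reverse time order, which is a uniformly random order. Each removal destroys at most three isolated marks. So each of the first $5\eta T$ removals lowers $V$ by two with conditional probability at least $1/2$. By exponential tail bounds, with conditional probability at least $0.9$ the following holds for all $s\le\eta T$: at most $4s+C$ marks have been removed, and $V(\omega_u)\le j-3.5s+C$.

By Cauchy–Schwarz, the gaps adjacent to removed marks have total length $O(\sqrt\eta)$. So the gaps of $\omega_u$ without a sign change have total length at most $0.28$. For the other gaps we use $Ee^{2\lfloor Y/2\rfloor}\le e^{C(s\ell)^2}$. For small $\eta$, Markov's inequality gives
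$$q_u\le\exp\big(C-3.5s+0.28(e^2-1)s+C\eta s\big)\le Ce^{-1.7s}.$$
The late splits therefore contribute a bounded amount.

*Early splits.* Now fix $\eta$, and let $s\ge\eta T$. Suppose $\omega_u$ has $N$ marks, preceded by gaps $\ell_1,\dots,\ell_N$. Separating even and odd values of each $Y$ gives $E[e^V\mid\omega_u]=e^{(e-1)T}G_u$, where
$$G_u=e^{-(e-1)u}\prod_{i=1}^N\Big(\frac{e+1}2\pm\frac{e-1}2e^{-2es\ell_i}\Big).$$
The plus sign is used when the ends of gap $i$ differ.

After tilting by $e^V$, the gaps remain independent. The longest has $s\ell\ge\eta T/(N+1)$, so no value of $V$ has tilted probability above $C\sqrt{(N+1)/T}$. Since $e^{eT-j}\le C\sqrt T$, we obtain
$$e^Tq_u\le C\sqrt{N+1}\,G_u.$$

Take a small $\beta>0$. One extra mark changes $G_u$ by a factor of at most $e^2$. Summing over the Poisson process of splits therefore gives
$$E^*\sum_{\text{early }u}(e^sq_u)^\beta\le C_\beta\int_0^{(1-\eta)T}e^{-\beta u}\,E\big[(1+\beta^2)^NG_u^{1+\beta}\big]\,du.\tag{5}$$
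On the right the marks are unconditioned, so the signs $\pm$ are independent and fair.

Averaged over its sign, the $(1+\beta)$th power of a factor is at most $F=(1+e^{1+\beta})/2$. If $\ell_i\ge1/T$, it is at most $(1-c\beta)F$, where $c$ depends only on $\eta$. Absorb $\kappa=(1+\beta^2)F$ into the intensity of the marks. The expectation in (5) is then at most
$$e^{2u(\kappa-1)-(1+\beta)(e-1)u}\,E'(1-c\beta)^{N_1}=e^{(\beta+O(\beta^2))u}\,E'(1-c\beta)^{N_1}.$$
Here $E'$ refers to intensity $2u\kappa$, and $N_1$ counts the $\ell_i\ge1/T$.

Take $\lfloor T/2\rfloor$ disjoint cells of length $2/T$. Each independently has an empty left half and an occupied right half with probability at least $cu/T$, and each such cell contributes to $N_1$. So the last expectation is at most $e^{-c'\beta u}$, with $c'$ independent of $\beta$. For small $\beta$, (5) is bounded. By Markov's inequality, the early splits contribute a bounded amount with probability at least $0.9$. This completes the proof of Theorem 2.

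## 6 Networks for Random Chains

By Theorem 1(a), the network of Basri and Jacobs unfolds a random chain using $K+m-1$ hidden units, with probability at least $1-(6K/K_0)^e$. For $m\ge2$ the unfolded chain may overlap itself.

Their deeper network handles longer chains by dividing them into monotonic pieces. Let $L$ be the least number of such pieces, each a run of consecutive segments. For every admissible distribution,
$$d^{-C}K/K_0\le EL\le3+36K/K_0.$$
The lower bound holds because every non-monotonic stretch in Section 4.4 must be cut. For the upper bound, let $w$ be the largest power of two not exceeding $\max(1,K_0/6)$. Divide the chain into runs of $w$ segments, and repeatedly bisect any run that is not monotonic. By Theorem 1(a), each initial run needs at most $\sum_{i\ge0}2^{i(1-e)}<2$ bisections on average.

Their bound on the error at noisy points is exponential in the total curvature, so it says little about a long random chain. A second unit per hinge removes this error locally. In their notation, the orthogonal projection $X^{(k)T}$ changes across a hinge by $\mathbf r(\mathbf v-\mathbf w)^T$, for some $\mathbf r\in\mathbb R^m$, where $\mathbf v-\mathbf w$ is orthogonal to the hinge. If $\mathbf a$ is a separating normal, so is $\mathbf a'=\mathbf a+\epsilon(\mathbf v-\mathbf w)$ for small $\epsilon$. Consider the pair of units
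$$\epsilon^{-1}\mathbf r\,\big([\mathbf a'^T(\mathbf x-p_k)]_+-[\mathbf a^T(\mathbf x-p_k)]_+\big).$$
It vanishes near interior points of earlier segments, and makes exactly the required change near those of later ones. With $2(K-1)+m$ units, the network thus projects orthogonally in some neighborhood of each interior point of each segment. This neighborhood may be thin.

## 7 Discussion

In high dimensions, monotonicity is a mild condition. Chains with admissible steps keep it for about $e^{D/e}$ segments, and the step distribution affects this length only through a polynomial factor in $d$. Some assumption like symmetry is needed for Theorem 1(b), since a curve whose steps lie in an open half-space through the origin is always monotonic.

The argument also applies to convex position. For $m=1$, negating the left arm turns "hinge $k$ is blocked" into "$p_k$ is not a vertex of the convex hull." The proofs in Sections 3 and 4 are unaffected by this sign. So an admissible walk also leaves convex position after $d^{O(1)}e^{d/e}$ steps.

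We have not optimized $C$. For curves, $1/(2e)$ is the smallest possible exponent of the polynomial factor. We do not know whether $3/(2e)$ is the largest, or which exponent holds for Gaussian steps.
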